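# LSTD Actor-Critic Methods That Need Only One Proper Policy, with Applications to Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of a parameterized policy in a finite Stochastic Shortest Path (SSP) problem, such as steering a robot to a goal while keeping it out of unsafe states. The actor-critic theorem of Estanjini et al. states that the gradient of the cost falls below a preset tolerance infinitely often. Its proof, like later analyses of general policy classes, relies on a horizon that is bounded uniformly over the class. We give a Least Squares Temporal Difference (LSTD) actor-critic algorithm that needs no such bound and no nondegeneracy of the features. If one proper policy exists and costs are nonnegative, the cost converges and the gradient tends to zero with probability one. For log-linear policies the rate is polynomial on every instance, and it is $\tilde O(k^{-1/2})$ after $k$ transitions whenever the hitting times of the iterates stay bounded. We also determine the worst case. Finding an $\epsilon$-stationary policy in an $S$-state problem takes $\exp(\Theta(S/\epsilon))$ transitions, and the algorithm attains this order.

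**Index Terms:** Markov decision processes, stochastic shortest paths, actor-critic methods, reachability, sample complexity.

## I. Introduction

Many motion planning tasks under uncertainty ask for a policy of a Markov Decision Process (MDP) that reaches a goal before an unsafe state with the largest possible probability. This is the Maximal Reachability Probability (MRP) problem. When the state space is large, it is natural to search a family of Randomized Stationary Policies (RSPs) with a few parameters, using simulated trajectories.

Estanjini et al. [1] convert the MRP problem into an SSP problem with expected total cost $\alpha(\theta)$, and apply an actor-critic method with an LSTD($\lambda$) critic. Their main theorem states that for each $\epsilon>0$ some $\lambda$ close to 1 gives $\liminf_k\|\nabla\alpha(\theta_k)\|<\epsilon$ with probability one.

The proof refers to Konda and Tsitsiklis [2], who assume that hitting times are bounded and that the critic's features are linearly independent, both uniformly in $\theta$. Neither condition follows from the existence of a proper policy. The first fails when a robot can linger among safe states for an arbitrarily long time. The second fails for every log-linear Boltzmann family, because the Fisher matrix tends to zero along almost every ray of parameters.

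Later work gives rates for general policy classes, but keeps a uniform horizon.

- Wang et al. [3] obtain a gradient norm of order $\tilde O(k^{-1/4})$ with compatible features under uniform ergodicity.
- For discounted problems, variance reduction gives the exponent $1/3$ [4], which is optimal in a black-box model [5].
- The exponent $1/2$ is known under gradient domination [6], [7], or when all policies in the class have uniformly comparable trajectory laws [8].

The results we know of under minimal recurrence assumptions are tabular. They include off-policy actor-critic methods for discounted problems [9], policy gradient methods for total reward [10], and model-based learning of reachability [11]. Without prior information on the model, no uniform sample bound exists for finding a nearly *optimal* policy in reachability or SSP problems [12], [13].

We treat general smooth policy classes with no uniform horizon, and prove three results that are, to our knowledge, new.

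1. An LSTD actor-critic algorithm converges to exact stationarity with probability one, even when the parameters and hitting times diverge (Theorem III.1).
2. The same algorithm adapts to the hitting times it meets. If they stay bounded, its exponent is $1/3$ in general and $1/2$ for log-linear policies with arbitrary features, without gradient domination. For log-linear policies the rate remains polynomial when they diverge (Theorem III.1).
3. The minimax number of transitions needed for $\epsilon$-stationarity is $\exp(\Theta(S/\epsilon))$ (Theorems III.2 and V.1).

The algorithm is a modification of that of [1], and several ingredients are borrowed. The critic is episodic LSTD(1) [14], and the actor follows the natural direction [15]. The correction for policy drift is recursive momentum [16], [17], with normalized steps as in [6]. Dong et al. [18] also combine such steps with a ridge LSTD critic, and obtain a rate up to an error floor. Moving only on statistically significant estimates appears in [19], and step-sizes driven by an event counter go back to Kesten [20]. We add a probe that tracks the hitting time, and an argument that pays for any growth of the hitting time with a decrease in cost.

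Sec. II formulates the problem and Sec. III presents the algorithm and its guarantees. Sec. IV specializes them to the MRP problem. Sec. V studies an example that yields the lower bound, and Sec. VI concludes. The convergence proofs are in the Appendix.

**Notation.** A prime denotes transpose, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides powers of the logarithm of the number of transitions. In almost sure statements, the constants in $O$ and $\tilde O$ may depend on the instance and the sample path.

## II. Problem Formulation

Take a finite MDP with one-step cost $g(x,u)$, unknown transition probabilities, a cost-free termination state $x^*$, and an initial state $x_0\ne x^*$. Discard the states that cannot be reached from $x_0$, and let $S$ be the number of remaining nonterminal states. Let $\tau$ be the hitting time of $x^*$. A stationary policy is *proper* if $\tau<\infty$ almost surely from every state.

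**Assumption 1.** At least one stationary policy is proper.

The RSPs are $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$, with scores $\psi_\theta(x,u)=\nabla_\theta\ln\mu_\theta(u|x)$.

**Assumption 2.** Every $\mu_\theta$ gives positive probability to exactly the feasible actions. For these actions, $\psi_\theta$ is continuously differentiable in $\theta$, with $\|\psi_\theta\|\le1$ and $\|\nabla\psi_\theta\|\le1$.

Bounded scores with bounded derivatives are also assumed in [2], and rescaling $\theta$ makes both bounds at most one. An important example is the *log-linear* family
$$\mu_\theta(u|x)\propto\exp\big(\phi_0(x,u)+\theta'\phi(x,u)\big),$$
with arbitrary features.

Under Assumptions 1 and 2 every $\mu_\theta$ is proper. Hence
$$\alpha(\theta)=E^\theta_{x_0}\sum_{t<\tau}g(x_t,u_t),\qquad H(\theta)=\max_xE^\theta_x\,\tau$$
are finite. We allow $\sup_\theta H(\theta)=\infty$.

**Assumption 3.** $|g|\le1$ and $\inf_\theta\alpha(\theta)>-\infty$.

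The first condition is a normalization. The second holds whenever $g\ge0$, so cycles of zero cost are allowed.

As in [1], the learner simulates trajectories from $x_0$, and the state is reset only on reaching $x^*$. A parameter is *$\epsilon$-stationary* if $\|\nabla\alpha(\theta)\|\le\epsilon$.

## III. An LSTD Actor-Critic Algorithm with an Adaptive Horizon

Trajectories of the current policy can be misleading. A log-linear policy may enter a costly region with probability about $e^{-\theta}$ and stay there for about $e^{2\theta}$ steps. For large $\theta$ this region dominates the gradient, yet it is almost never observed. We therefore also use probes, which reach states with the initial policy and then test how long the current policy takes to terminate.

### A. The Algorithm

Each round consists of two trajectories, one critic update and at most one actor update.

**Initialization.** Choose $\theta_1\in\mathbb R^n$, an integer $h_1\ge1$, and constants $\kappa>1$ and $\delta\in(0,1)$. Set $\theta_0=\theta_1$, $m_1=1$, $b_0=0$ and $A_0=0$. Round $j\ge1$ uses
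$$\ell_j=\big\lceil\ln(40/\delta)+3\ln j+\ln^2j\big\rceil,\qquad N_j=9h_j\ell_j,\qquad\gamma_j=1/m_j,$$
$$\sigma_j=N_j^2\sqrt{\ell_j\gamma_j},\qquad\chi_j=40\kappa\sigma_j.$$

**Probe.** Draw $G_j$ independently, with $P(G_j=i)=2^{-i-1}$ for $i\ge0$. Starting from $x_0$ and stopping at termination, apply $\mu_{\theta_1}$ for $G_j$ steps, $\mu_{\theta_j}$ for the next $h_j$ steps, and $\mu_{\theta_1}$ afterwards. Set $h_{j+1}=2h_j$ if $\tau>G_j+h_j$, and $h_{j+1}=h_j$ otherwise.

**Critic.** Starting again from $x_0$, apply $\mu_{\theta_j}$ for $T=\min(\tau,N_j)$ steps, and finish the trajectory with $\mu_{\theta_1}$ if necessary. Define
$$z_t(\theta)=\sum_{s\le t}\psi_\theta(x_s,u_s),\qquad B_j(\theta)=\Big(\prod_{t<T}\frac{\mu_\theta(u_t|x_t)}{\mu_{\theta_j}(u_t|x_t)}\Big)\sum_{t<T}g(x_t,u_t)z_t(\theta).$$
Write $\psi_t=\psi_{\theta_j}(x_t,u_t)$ for $t<T$, and $\psi_T=0$. Update
$$
\begin{aligned}
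b_j&=B_j(\theta_j)+(1-\gamma_j)\big(b_{j-1}-B_j(\theta_{j-1})\big),\\
A_j&=(1-\gamma_j)A_{j-1}+\gamma_j\sum_{t<T}z_t(\theta_j)(\psi_t-\psi_{t+1})',\\
r_j&=(A_j+\rho_jI)^{-1}b_j,\qquad\rho_j=\frac{1+\operatorname{tr}A_j}{\kappa-1}.
\end{aligned}\tag{1}
$$

**Actor.** If $\|b_j\|>\chi_j$, set
$$\theta_{j+1}=\theta_j-\frac{\gamma_j}{N_{j+1}}\frac{r_j}{\|r_j\|},\qquad m_{j+1}=m_j.\tag{2}$$
Otherwise the round is *idle*: set $\theta_{j+1}=\theta_j$ and $m_{j+1}=m_j+1$.

Summation by parts shows that the sum in the update of $A_j$ equals $\sum_{t<T}\psi_t\psi_t'$. So $A_j$ is positive semidefinite and $r_j$ is well defined. All sums can be accumulated online, and the algorithm stores $O(n^2)$ numbers.

### B. Convergence

After $j$ rounds the algorithm reports $\hat\theta_j$, the parameter of the idle round $i\le j$ with the smallest threshold $\chi_i$. It reports $\theta_1$ if no round has been idle. Let $k_j$ count all transitions in the first $j$ rounds, including the probes, and put $\bar H_j=\max_{i\le j}H(\theta_i)$.

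**Theorem III.1 (Actor Convergence).** *Let Assumptions 1–3 hold. For any $\theta_1,h_1,\kappa,\delta$, the following hold with probability one.*

*(a) The cost $\alpha(\theta_j)$ is eventually nonincreasing and has a finite limit $\alpha_\infty$, and $\liminf_j\|\nabla\alpha(\theta_j)\|=0$. If $g\ge0$ or $\sup_j\bar H_j<\infty$, then $\|\nabla\alpha(\theta_j)\|^2=O(\alpha(\theta_j)-\alpha_\infty)$, and so*
$$\lim_{j\to\infty}\nabla\alpha(\theta_j)=0.$$

*(b) The reported parameters satisfy both*
$$\|\nabla\alpha(\hat\theta_j)\|=o(1/\ln k_j)\qquad\text{and}\qquad\|\nabla\alpha(\hat\theta_j)\|=\tilde O\big(\bar H_j^2k_j^{-1/3}\big).$$

*(c) Suppose the policies are log-linear, and let $\mathcal E_j=\|\nabla\alpha(\hat\theta_j)\|+|\alpha(\theta_j)-\alpha_\infty|$. For some $\nu>0$ depending only on the instance and $\kappa$,*
$$\mathcal E_j=O(k_j^{-\nu})\qquad\text{and}\qquad\mathcal E_j=\tilde O\big(\bar H_j^3k_j^{-1/2}\big).$$
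*Moreover, either $\|\theta_j\|\to\infty$ or $\theta_j$ converges to a stationary point.*

Theorem III.1 requires no knowledge of $S$ or of any hitting time. Given $S$ and bounds for the initial policy alone, a suitable $h_1$ gives a guarantee that is uniform over instances.

**Theorem III.2 (Finite-Time Bound).** *Let Assumptions 1–3 hold. Let $\epsilon\in(0,1)$, $\Delta\ge\alpha(\theta_1)-\inf\alpha$ and $H_1\ge H(\theta_1)$. Take $h_1=\lceil H_1\exp(18\kappa S\Delta/\epsilon)\rceil$, and stop at the first idle round $J$ with $\chi_J\le\epsilon/2$. With probability at least $1-\delta$, the algorithm stops, $\alpha(\theta_1)\ge\dots\ge\alpha(\theta_J)$, the parameter $\theta_J$ is $\epsilon$-stationary, and*
$$\ln k_J\le C\Big(1+\frac{\kappa S\Delta}{\epsilon}+\ln\frac{\kappa H_1}{\epsilon}+\ln\ln\frac3\delta\Big).$$
*Here $S$ may be replaced throughout by an upper bound.*

## IV. Consequences for the MRP Problem

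In the MRP problem, the goal is assumed reachable from every safe state. The conversion in [1] merges the goal states into $x^*$. An unsafe state costs one unit and sends the system back to $x_0$, and all other costs are zero. Assumptions 1 and 3 then hold.

The total cost counts the failed attempts before the first success. As shown in [1], the reachability probability is therefore $R(\theta)=1/(1+\alpha(\theta))$.

**Corollary IV.1.** *For an MRP problem under Assumption 2, with probability one, $R(\theta_j)$ is eventually nondecreasing and $\nabla R(\theta_j)\to0$. For log-linear policies, $R(\theta_j)$ approaches its limit at both rates of Theorem III.1(c).*

*Proof.* We have $\nabla R=-R^2\nabla\alpha$, and $t\mapsto1/(1+t)$ is decreasing and 1-Lipschitz on $[0,\infty)$. Apply Theorem III.1. ∎

The safety-and-progress policy in the case study of [1] is log-linear. The corollary therefore applies to it for any layout of the obstacles that keeps the goal reachable from the safe states.

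## V. Case Study: A Corridor with a Hidden Hazard

We now show that the exponential in Theorem III.2 is unavoidable, even for an MRP problem with a one-parameter log-linear policy. Fix $S\ge4$ and $0<\epsilon\le1/20$. Put $d=S-3$ and $a=e\epsilon$, so that $a<1/7$.

### A. The Environment and the RSP

The nonterminal states are $x_0$, corridor cells $y_1,\dots,y_{d+1}$, and an unsafe state $v$.

- At $x_0$ there is one action. It leads to $v$ with probability $p$, and to $y_1$ otherwise.
- At $y_i$, $i\le d$, the robot either advances to $y_{i+1}$ or retreats to $x_0$. The RSP advances with probability $1/(1+e^\theta)$.
- At $y_{d+1}$ the robot moves either to the goal or to $v$. The RSP chooses the goal with probability $1/(1+e^{-a\theta})$.

As in Sec. IV, the state $v$ costs one unit and returns the robot to $x_0$. Assumptions 1–3 hold for $p<1$. We take $\theta_1=0$.

Write $q=(1+e^\theta)^{-d}$ and $s=1/(1+e^{-a\theta})$. An excursion from $x_0$ ends at the goal with probability $(1-p)qs$, and visits $v$ with probability $p+(1-p)q(1-s)$. The total cost is the ratio of the second probability to the first:
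$$\alpha_p(\theta)=e^{-a\theta}+\frac p{1-p}(1+e^\theta)^d(1+e^{-a\theta}).\tag{3}$$

### B. Two Choices of Transition Probabilities

We compare $p=0$ with $p=p_1:=4e^{-d/a}\le4e^{-7d}$. In both cases
$$\alpha_p(0)\le1+16(2e^{-7})^d\le2.$$
From any state the robot reaches $x_0$ or the goal within $S$ steps. At $\theta=0$, each excursion takes at most $S$ steps and succeeds with probability at least $2^{-d-2}$. Hence $H(0)\le S(1+2^{d+2})\le4^S$.

### C. Results

Let $\mathcal M_S$ be the class of instances, each with its policy family and initial parameter, that satisfy Assumptions 1–3 and have at most $S$ nonterminal states, $g\ge0$, $\alpha(\theta_1)\le2$ and $H(\theta_1)\le4^S$.

Consider algorithms that are told everything except the transition probabilities. Let $k^*(S,\epsilon)$ be the least budget of transitions with which such an algorithm returns an $\epsilon$-stationary parameter with probability at least $2/3$ on every member of $\mathcal M_S$.

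**Theorem V.1 (Minimax Complexity).** *For $S\ge4$ and $0<\epsilon\le1/20$,*
$$\frac1{12}\exp\Big(\frac{S-3}{e\epsilon}\Big)\le k^*(S,\epsilon)\le\exp\Big(\frac{CS}\epsilon\Big).$$
*Thus $\ln k^*(S,\epsilon)=\Theta(S/\epsilon)$. The lower bound holds even if the algorithm may sample any state-action pair directly.*

*Proof.* The upper bound is Theorem III.2 with $\kappa=\Delta=2$, $H_1=4^S$ and $\delta=1/3$.

Both corridors belong to $\mathcal M_S$. For $p=0$ we have $|\nabla\alpha_0(\theta)|=ae^{-a\theta}$, so $\theta$ is $\epsilon$-stationary exactly when $\theta\ge1/a$.

For $p=p_1$ and $\theta\ge1/a$, the second term of (3) is at least $p_1e^{d\theta}\ge4$. Its logarithmic derivative is at least $(d-a)/2\ge1/4$. Hence $\nabla\alpha_{p_1}(\theta)\ge1-\epsilon>\epsilon$.

A successful algorithm must therefore return a point of $[1/a,\infty)$ with probability at least $2/3$ when $p=0$, and at most $1/3$ when $p=p_1$. Couple the two runs. As long as they agree, the next observation differs with probability at most $p_1$. A budget of $k$ transitions thus requires $kp_1\ge1/3$. ∎

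The corridor also shows that $\nu$ in Theorem III.1(c) must depend on the instance. For $p=0$ we have $H(\theta)\ge e^{d\theta}$, and so $|\nabla\alpha_0(\theta)|\ge aH(\theta)^{-a/d}$. Any method whose reported policy has expected duration $O(k)$ after $k$ transitions is therefore limited to the exponent $a/d$. Our algorithm is such a method, by Lemma A.2 and the bound $h_j\le\max(h_1,2k_j)$.

## VI. Conclusion

One proper policy is enough for an LSTD actor-critic method to reach exact stationarity in a finite SSP problem. Without a uniform horizon, the worst-case cost is $\exp(\Theta(S/\epsilon))$ transitions, although every fixed log-linear instance admits a polynomial rate.

The guarantees concern stationarity rather than global optimality. They apply to the modified algorithm, which updates once per round, whereas that of [1] updates at every transition. We have not optimized the constants or the powers of $\bar H_j$.

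## Appendix: Convergence of the Critic and the Actor

Let $\mathcal F_{j-1}$ be the history before round $j$. It determines $\theta_{j-1},\theta_j,h_j$ and $m_j$. The sequences $\ell_j$, $N_j$ and $m_j$ are nondecreasing, with $\ell_j\ge4$ and $m_j\le j\le k_j$. The definitions also give
$$\|\theta_{j\pm1}-\theta_j\|\le\frac{\gamma_j}{N_j},\qquad\sum_jje^{-\ell_j}\le\frac\delta{20}.\tag{4}$$
By Markov's inequality and the Markov property,
$$P_x^\theta(\tau>t\ell)\le3^{-\ell}\qquad\text{for integers }t\ge3H(\theta),\ \ell\ge1.\tag{5}$$

### A. The Horizon

The first lemma is a form of the multiplicative perturbation bounds associated with the Markov chain tree theorem [21, Ch. 6].

**Lemma A.1.** *Let $f\ge0$ and $V(\theta)=E_x^\theta\sum_{t<\tau}f(x_t,u_t)$. Then $\|\nabla V\|\le2SV$ and $\|\nabla^2V\|\le8S^2V$. In particular,*
$$H(\tilde\theta)\le H(\theta)e^{2S\|\tilde\theta-\theta\|}.\tag{6}$$

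*Proof.* For a deterministic policy $\pi$, let $P_\pi$ and $f_\pi$ be its transition matrix and cost vector on the nonterminal states. Put $w_\pi(\theta)=\prod_y\mu_\theta(\pi(y)|y)$. Cramer's rule and linearity of determinants in each row give
$$V(\theta)=\frac{\sum_\pi w_\pi(\theta)\,[\operatorname{adj}(I-P_\pi)f_\pi]_x}{\sum_\pi w_\pi(\theta)\det(I-P_\pi)}.$$
The denominator is nonzero because $\mu_\theta$ is proper. All coefficients of the $w_\pi$ are nonnegative. Indeed, for $s\in[0,1)$ the matrix $I-sP_\pi$ has a positive determinant and a nonnegative inverse, and we may let $s\uparrow1$.

Let $Q$ be a nonzero combination of the $w_\pi$ with nonnegative coefficients. Then $\nabla\ln Q$ is a weighted mean of the vectors $\nabla\ln w_\pi$, each of norm at most $S$. Also, $\nabla^2\ln Q$ is their covariance plus the mean of the matrices $\nabla^2\ln w_\pi$, so its norm is at most $S^2+S$.

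Unless $V\equiv0$, it follows that $\|\nabla\ln V\|\le2S$ and $\|\nabla^2\ln V\|\le4S^2$. This gives both bounds. Taking $f=1$ gives (6). ∎

Call round $j$ *covered* if $H(\theta_j)\le3h_j$.

**Lemma A.2.** *With probability one, all but finitely many rounds are covered.*

*Proof.* Put $Y_j=\log_2(H(\theta_j)/h_j)$. By (4) and (6),
$$Y_{j+1}\le Y_j+S/\ell_j-\mathbf 1\{h_{j+1}=2h_j\}.$$
If $Y_j>1$, some state $x$ has $P_x^{\theta_j}(\tau>h_j)>1/2$, since otherwise $H(\theta_j)\le2h_j$. Every nonterminal state is occupied at time $G_j$ with a positive probability that does not depend on $j$. Hence there is $c>0$ such that, on $\{Y_j>1\}$, a doubling has conditional probability at least $c$.

Let $W_j=\lceil2c^{-1}\ln(j+1)\rceil$. The probability that every round $i\in[j,j+W_j)$ has $Y_i>1$ and no doubling is at most $(1-c)^{W_j}\le(j+1)^{-2}$. Moreover, $W_jS/\ell_j\to0$. By the Borel–Cantelli lemma, for all large $j$,
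$$Y_{j+W_j}\le\max(Y_j-1,1)+\tfrac14,\qquad Y_i\le Y_j+\tfrac14\quad(j\le i\le j+W_j).$$
Apply this to consecutive windows. The values at their endpoints eventually stay at most $5/4$. So eventually $Y_i\le3/2<\log_23$. ∎

Let $\alpha^N(\theta)$ be the expected cost of the first $\min(\tau,N)$ steps.

**Lemma A.3.** *If round $j$ is covered and $\|\theta-\theta_j\|\le1/N_j$, then*
$$\|\nabla\alpha(\theta)-\nabla\alpha^{N_j}(\theta)\|\le9e^{-\ell_j}N_j^2,\qquad\|\nabla^2\alpha(\theta)\|\le4N_j^3.$$

*Proof.* Write $N=N_j$. Over $N$ steps, the likelihood ratio between $\theta$ and $\theta_j$ is at most $e$. Thus (5) gives
$$q:=\max_xP_x^\theta(\tau>N)\le3e^{-\ell_j}\le1/8.$$

The term $E^\theta[g(x_t,u_t)\mathbf 1\{\tau>t\}]$ has gradient $E^\theta[g(x_t,u_t)z_t(\theta)\mathbf 1\{\tau>t\}]$, of norm at most $(t+1)P^\theta(\tau>t)$. Its Hessian has norm at most $2(t+1)^2P^\theta(\tau>t)$. By (5) and (6), these tails decay geometrically, locally uniformly in $\theta$, so we may differentiate term by term.

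Grouping the terms in blocks of length $N$ bounds the two quantities in the lemma by
$$N^2\sum_{i\ge1}(i+1)q^i\le3qN^2\qquad\text{and}\qquad2N^3\sum_{i\ge0}(i+1)^2q^i\le4N^3.\qquad∎$$

### B. The Critic

Call round $j$ *accurate* if it is covered and $\|b_j-\nabla\alpha(\theta_j)\|\le18\sigma_j$.

**Theorem A.4 (Critic Accuracy).** *There are events "round $j$ is regular", whose failure probabilities sum to at most $\delta$, with the following properties.*

*(i) A regular round $j$ uses at most $N_j+h_j+12H(\theta_1)\ell_j$ transitions, and has $h_{j+1}\le\max(h_j,8H(\theta_j)\ell_j)$.*

*(ii) If round $j$ is regular and rounds $1,\dots,j$ are covered, then round $j$ is accurate.*

*(iii) With probability one, all but finitely many rounds are regular and accurate.*

*Proof.* **Decomposition.** Put $U_j=B_j(\theta_j)-(1-\gamma_j)B_j(\theta_{j-1})$. We have $\|B_j(\theta_j)\|\le N_j^2$. Within distance $1/N_j$ of $\theta_j$, the likelihood ratio in $B_j$ is at most $e$. So the Jacobian of $B_j$ there has norm at most $eN_j(N_j+1)^2/2\le eN_j^3$. By (4),
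$$\|U_j\|\le(1+e)\gamma_jN_j^2\le4\gamma_jN_j^2.$$

Define
$$\xi_j=U_j-E[U_j|\mathcal F_{j-1}],\qquad\zeta_j=E[U_j|\mathcal F_{j-1}]-\nabla\alpha(\theta_j)+(1-\gamma_j)\nabla\alpha(\theta_{j-1}).$$
Since $\gamma_1=1$, equation (1) gives $b_j-\nabla\alpha(\theta_j)=M_j+Z_j$ for $j\ge1$, where $M_0=Z_0=0$ and
$$M_j=(1-\gamma_j)M_{j-1}+\xi_j,\qquad Z_j=(1-\gamma_j)Z_{j-1}+\zeta_j.$$

**Noise.** We use the hyperbolic cosine method of Pinelis [22]. If $x$ is fixed, $E\xi=0$ and $\|\xi\|\le c$, then
$$E\cosh(s\|x+\xi\|)\le\cosh(s\|x\|)\cosh(sc).\tag{7}$$
To see this, note that $y\mapsto\cosh(s\sqrt y)$ is increasing and convex, and that $\|x+\xi\|^2\le\|x\|^2+c^2+2x'\xi$. The last expression lies between $(\|x\|-c)^2$ and $(\|x\|+c)^2$, and its mean is their midpoint. Bounding the function by its chord gives (7).

Let $X_j=\sqrt{m_j}\,M_j/(8N_j^2)$ and $X_0=0$. Then $X_j=a_jX_{j-1}+\tilde\xi_j$, where $\tilde\xi_j$ is conditionally centered and $\|\tilde\xi_j\|\le\sqrt{\gamma_j}$. The coefficient $a_j$ is $\mathcal F_{j-1}$-measurable, with $a_1=0$ and, for $j\ge2$,
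$$a_j=(1-\gamma_j)\sqrt{m_j/m_{j-1}}\,(N_{j-1}/N_j)^2\le\sqrt{1-\gamma_j}.$$
Here we used $m_{j-1}\ge m_j-1$. In particular, $\gamma_j\le2(1-a_j)$.

By (7), the convexity of $\ln\cosh$, and the bound $\cosh t\le e^{t^2/2}$,
$$E[\cosh(s\|X_j\|)\,|\,\mathcal F_{j-1}]\le\cosh(s\|X_{j-1}\|)^{a_j}e^{s^2(1-a_j)}\le a_j\cosh(s\|X_{j-1}\|)+e^{s^2}.$$
Hence $E\cosh(s\|X_j\|)\le je^{s^2}$ for every $s>0$. Taking $s=\sqrt{\ell_j}$ and applying Markov's inequality gives
$$P(\|M_j\|>16\sigma_j)=P(\|X_j\|>2s)\le2je^{-\ell_j}.$$

**Regular rounds.** Declare round $j$ regular if all of the following hold:

- $\|M_j\|\le16\sigma_j$.
- The opening stretch of the probe and the two finishing stretches, all run under $\mu_{\theta_1}$, each last at most $4H(\theta_1)\ell_j$ steps.
- There is no doubling if $h_j\ge4H(\theta_j)\ell_j$.

By (5) and $\lceil3H\rceil\le4H$, the failure probability is at most $(2j+4)e^{-\ell_j}$. By (4), these probabilities sum to at most $\delta$. Property (i) is immediate.

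**Bias.** A change of measure gives $E[B_j(\theta)|\mathcal F_{j-1}]=\nabla\alpha^{N_j}(\theta)$ for $\theta=\theta_j$ and $\theta=\theta_{j-1}$. By Lemma A.3, a covered round has $\|\zeta_j\|\le18e^{-\ell_j}N_j^2$. Since $1-\gamma_j\le(j-1)/j$,
$$\|Z_j\|\le\frac1j\sum_{i\le j}i\|\zeta_i\|.$$
By (4), the covered rounds contribute at most $N_j^2/j\le\sigma_j$ to the right side. This proves (ii).

By Lemma A.2, the other rounds are almost surely finite in number. They contribute $O(1/j)$, which is eventually below $\sigma_j$ because $\sigma_j\ge j^{-1/2}$. The Borel–Cantelli lemma now gives (iii). ∎

### C. The Actor

**Lemma A.5.** *An accurate round $j$ satisfies*
$$\alpha(\theta_j)-\alpha(\theta_{j+1})\ge\frac1{3\kappa}\max\big(\chi_j,\|\nabla\alpha(\theta_j)\|\big)\,\|\theta_{j+1}-\theta_j\|.\tag{8}$$
*If it is also idle, then $\|\nabla\alpha(\theta_j)\|\le2\chi_j$.*

*Proof.* Accuracy gives $\|\nabla\alpha(\theta_j)\|\le\|b_j\|+\chi_j/2$, which settles the idle case.

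Otherwise, put $\beta=\|\theta_{j+1}-\theta_j\|\le\gamma_j/N_j$. The eigenvalues of $A_j+\rho_jI$ lie in $[\rho_j,\kappa\rho_j]$, so
$$b_j'r_j/\|r_j\|\ge\rho_j\|r_j\|\ge\|b_j\|/\kappa.$$
Taylor's formula and Lemma A.3 show that the cost decreases by at least
$$\beta\Big(\frac{\|b_j\|}\kappa-18\sigma_j-2N_j^3\beta\Big)\ge\beta\Big(\frac{\|b_j\|}\kappa-20\sigma_j\Big)\ge\frac{\beta\|b_j\|}{2\kappa}.$$
Finally, $\max(\chi_j,\|\nabla\alpha(\theta_j)\|)\le\frac32\|b_j\|$. ∎

Define the smallest threshold so far and the distance traveled by
$$\eta_j=\min_{i\le j}\chi_i,\qquad\Lambda_j=\sum_{i<j}\|\theta_{i+1}-\theta_i\|.$$
The threshold can decrease only after an idle round, and then by a factor of at most $\sqrt2$. By (6),
$$\bar H_j\le H(\theta_1)e^{2S\Lambda_j}.\tag{9}$$

**Lemma A.6.** *Suppose rounds $j_0,\dots,j$ are regular, and let $K=\max(h_{j_0},\bar H_j)$. Then, with $k_0=0$,*
$$k_j\le k_{j_0-1}+C\kappa^2\ell_j^{13}K^6(1+\Lambda_j)\eta_j^{-2}.$$

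*Proof.* Exactly $m_j-1$ rounds before round $j$ are idle. Each of the others moves the parameter by at least $1/(m_jN_j)$. Since $m_j=(40\kappa)^2N_j^4\ell_j/\chi_j^2$,
$$j\le m_jN_j(1+\Lambda_j)\le(40\kappa)^2\ell_jN_j^5(1+\Lambda_j)\eta_j^{-2}.$$
By Theorem A.4(i), $h_j\le8K\ell_j$. So $N_j\le72K\ell_j^2$, and each of the rounds $j_0,\dots,j$ uses at most $92K\ell_j^2$ transitions. Multiplying these bounds proves the lemma. ∎

For log-linear policies we need a gradient inequality that remains valid as $\|\theta\|\to\infty$. We adapt the curve argument of Kurdyka [23].

The real field with all real power functions is o-minimal and polynomially bounded [24]. We use three standard consequences [25]:

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- Definable families of nonempty sets admit definable selections.
- Near $0^+$, a definable function of one variable $s$ is $C^1$, monotone, and bounded in absolute value by a power of $1/s$. Its derivative is definable.

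**Lemma A.7.** *Let the policies be log-linear. Let $\mathcal K$ be the set of finite limits of $\alpha$ along sequences on which $\nabla\alpha\to0$. Then $\mathcal K$ is finite, and there are $c,s_0>0$ such that*
$$\|\nabla\alpha(\theta)\|\ge c\,|\alpha(\theta)-v|\qquad\text{whenever }v\in\mathcal K\text{ and }|\alpha(\theta)-v|<s_0.$$

*Proof.* Use the coordinates $y^{(i)}=\exp\theta^{(i)}$, $i=1,\dots,n$. The action probabilities are definable in $y$. Since $\alpha$ is rational in these probabilities, $\alpha$ and $\nabla_\theta\alpha$ are definable too.

Fix any $v\in\mathbb R$. The level set $\{\alpha=v+s\}$ is either empty for all small $s>0$ or nonempty for all small $s>0$. In the second case, let $\varphi(s)$ be the infimum of $\|\nabla\alpha\|$ on it. Select definably a point $y(s)$ of this set, with parameter $\theta(s)$, at which $\|\nabla\alpha\|\le\varphi(s)+s^2$.

For each $i$, the function
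$$s\,\frac{d\theta^{(i)}}{ds}=\frac{s}{y^{(i)}}\frac{dy^{(i)}}{ds}$$
is definable, so it has a limit in $[-\infty,\infty]$ as $s\downarrow0$. By l'Hôpital's rule, this is also the limit of $\ln y^{(i)}(s)/\ln s$. The limit is finite because $y^{(i)}$ and $1/y^{(i)}$ are polynomially bounded.

Thus $\|d\theta/ds\|\le L/s$ for some $L$ and all small $s$. Differentiating $\alpha(\theta(s))=v+s$ gives
$$1\le(\varphi(s)+s^2)L/s.$$
Hence $\varphi(s)\ge s/(2L)$ for small $s$. The same argument applies to the levels $v-s$.

The inequality therefore holds near every $v$, with constants depending on $v$. It shows that each point of $\mathcal K$ is isolated. Since $\mathcal K$ is definable, it is finite, and common constants exist. ∎

### Proof of Theorem III.1

By Theorem A.4, there is almost surely a $j_0$ from which on all rounds are regular and accurate. By (8) and Assumption 3, the cost is then nonincreasing and has a finite limit $\alpha_\infty$. Write $D_j=\alpha(\theta_j)-\alpha_\infty$. Summing (8) gives
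$$\Lambda_j\le\Lambda_i+3\kappa D_i/\eta_j\qquad(j_0\le i\le j).\tag{10}$$
Since $k_j\ge j$, Lemma A.6 gives
$$k_j=\tilde O\big(\bar H_j^6(1+\Lambda_j)\eta_j^{-2}\big).\tag{11}$$

Suppose $\eta_j$ stayed bounded away from zero. Then $\Lambda_j$ would be bounded by (10), and $\bar H_j$ by (9). Equation (11) would contradict $k_j\to\infty$. Hence $\eta_j\to0$. Multiplying (10) by $\eta_j$, and letting first $j$ and then $i$ tend to infinity, gives
$$\eta_j\Lambda_j\to0.\tag{12}$$

Once $\eta_j<\chi_1$, the first round attaining $\eta_j$ follows an idle round with threshold at most $\sqrt2\eta_j$. So the reported round $i(j)$ has $\chi_{i(j)}\le\sqrt2\eta_j$, and therefore $i(j)\to\infty$. By Lemma A.5, for large $j$,
$$\|\nabla\alpha(\hat\theta_j)\|\le3\eta_j.\tag{13}$$

**Part (a).** The statement on the lower limit follows from (13). Under either additional hypothesis, the expected total of $|g|$ is bounded along the iterates. Apply Lemma A.1 to the positive and negative parts of $g$. Since steps have length at most one, $\|\nabla^2\alpha\|$ is bounded by some $L$ on all segments $[\theta_j,\theta_{j+1}]$.

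Put $\Gamma_j=\|\nabla\alpha(\theta_j)\|$. For $j\ge j_0$, (8) gives
$$\Gamma_j^2-\Gamma_{j+1}^2\le2\Gamma_j(\Gamma_j-\Gamma_{j+1})\le2L\Gamma_j\|\theta_{j+1}-\theta_j\|\le6\kappa L(D_j-D_{j+1}).$$
Summing up to indices along which $\Gamma$ tends to zero yields $\Gamma_j^2\le6\kappa LD_j$.

**Part (b).** By (9) and (11),
$$\ln k_j\le12S\Lambda_j+\ln(1+\Lambda_j)+2\ln(1/\eta_j)+O(\ln\ln k_j).$$
Absorb the last term into the left side, multiply by $\eta_j$, and use (12). This gives $\eta_j\ln k_j\to0$. Equations (11) and (12) also give $\eta_j^3=\tilde O(\bar H_j^6/k_j)$. Both claims now follow from (13).

**Part (c).** By part (a), $\alpha_\infty\in\mathcal K$. After increasing $j_0$, Lemma A.7 gives $\|\nabla\alpha(\theta_i)\|\ge cD_i$ for $i\ge j_0$. Put $c_1=\min(1,c)/(6\kappa)$. For $j_0\le i<j$, (8) yields
$$D_{i+1}+\eta_j\le(D_i+\eta_j)\exp\big(-c_1\|\theta_{i+1}-\theta_i\|\big).$$
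Iterating and using $D_j\ge0$, we obtain
$$\Lambda_j\le c_1^{-1}\ln(1/\eta_j)+O(1).\tag{14}$$

By (9), $\bar H_j=O(\eta_j^{-2S/c_1})$. Then (11) gives $\eta_j=O(k_j^{-\nu})$ with $\nu=1/(3+12S/c_1)$.

Next, either $\eta_j\le1/k_j$, or (14) gives $\Lambda_j=O(\ln k_j)$. Using (11) in the second case, we get $\eta_j=\tilde O(\bar H_j^3k_j^{-1/2})$.

Monotonicity of the cost, Lemma A.7 and (13) give $D_j\le D_{i(j)}\le3\eta_j/c$ for large $j$. So $\mathcal E_j=O(\eta_j)$, and both rates follow.

For the last claim we use a theorem of Absil, Mahony and Andrews [26]. Let $f$ be real analytic on $\mathbb R^n$. Suppose that for some $\sigma>0$ and all large $j$,
$$f(\theta_j)-f(\theta_{j+1})\ge\sigma\|\nabla f(\theta_j)\|\,\|\theta_{j+1}-\theta_j\|,$$
and that $f(\theta_{j+1})=f(\theta_j)$ implies $\theta_{j+1}=\theta_j$. Then either $\|\theta_j\|\to\infty$ or $\theta_j$ converges.

For log-linear policies $\alpha$ is analytic, and (8) supplies both conditions because $\chi_j>0$. A limit is stationary by part (a). ∎

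### Proof of Theorem III.2

With probability at least $1-\delta$, every round is regular. Work on this event, allowing $J=\infty$ for the moment.

We have $\chi_1>\epsilon$. Before stopping, the threshold decreases only after an idle round whose threshold exceeds $\epsilon/2$. Hence $\eta_j\ge\epsilon/(2\sqrt2)\ge\epsilon/3$ for all finite $j\le J$.

We show by induction that these rounds are accurate. If all rounds before $j$ are accurate, summing (8) gives $\Lambda_j\le9\kappa\Delta/\epsilon$. Then (9) gives $\bar H_j\le h_1$. So round $j$ is covered, and it is accurate by Theorem A.4(ii).

Apply Lemma A.6 with $j_0=1$ and $K=h_1$. Since $\ell_j^{13}\le C\ln^{13}(3/\delta)\sqrt{k_j}$,
$$\sqrt{k_j}\le C\kappa^2\ln^{13}(3/\delta)\,h_1^6\,(1+9\kappa\Delta/\epsilon)\,\epsilon^{-2}\qquad\text{for all finite }j\le J.$$
Thus $J$ is finite, and taking logarithms gives the stated bound. Lemma A.5 gives the monotonicity of the cost and $\|\nabla\alpha(\theta_J)\|\le2\chi_J\le\epsilon$. ∎
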